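# Convergence Thresholds and Polynomial Rates in a Probability Maximization Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** Csizmás, Drenyovszki, Szántai and Fábián proved that an inexact cutting-plane method converges if the information content $\theta_k$ of its cuts does not tend to zero. We determine the exact condition for finite convex functions on compact convex subsets of $\mathbb R^n$, when any minimizer of the model may be selected. For $n\ge2$, convergence is guaranteed if and only if $\sum\theta_k^{(n+1)/2}=\infty$. For $n=1$ and nonincreasing $\theta_k$, the condition is $\sum\theta_k/\log(k+1)=\infty$. We also obtain rates for their random coordinate descent scheme, for convex objectives with coordinate-wise Lipschitz derivatives on a polytope. The error is almost surely $O(1/k)$. Under quadratic growth it decreases geometrically, and the iteration bound is proportional to $n^2\log(2n)$ times a condition number. In contrast, the same scheme with gradient steps can stall for exponentially many iterations if ties are broken unfavorably. The coordinate descent results apply to nondegenerate normal distributions without regularization.

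**Keywords** Stochastic programming, probability maximization, inexact cutting planes, coordinate descent, iteration complexity

## 1 Introduction

The motivating problem of this paper is

$$\max\ \mathrm P(Tx\ge\zeta)\quad\text{subject to}\quad Ax\le b, \tag{1}$$

with a nondegenerate normal random vector $\zeta\in\mathbb R^n$. Its distribution function $F$ is logconcave, so (1) amounts to minimizing the convex function $\varphi=-\log F$ over a polyhedron.

Inner approximation methods for probabilistic problems go back to Prékopa [16]. Fábián et al. [9] approximated the epigraph of $\varphi$ by means of successively generated test points. A randomized gradient version followed in [8], and Fábián [7] gave convergence proofs for the normal distribution. The dual of such a scheme is an inexact form of Kelley's cutting-plane method [12]; see Bertsekas and Yu [1] for this duality in general.

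The closest earlier work is that of Csizmás, Drenyovszki, Szántai and Fábián [4]. They measure the *information content* of a cut by the fraction of the gap between objective and model that it closes at the current iterate. Their theorem 2.7 establishes convergence when infinitely many cuts have information content above a positive constant. Their corollary 2.8 deduces almost sure convergence when each test point comes from one random coordinate step, assuming strong convexity and bounded dual iterates. Neither result gives a rate. Convergence with random descent steps is also announced in [5].

We strengthen both results.

First, we characterize the sequences of information contents that guarantee convergence on compact convex domains. For $n\ge2$, the condition is $\sum\theta_k^{(n+1)/2}=\infty$, and the partial sums give an explicit error bound (theorem 2.3). For $n=1$, a logarithmic correction appears, and we prove its necessity for nonincreasing sequences (theorem 2.4). Thus $\theta_k=k^{-\beta}$, $\beta\geq 0$, guarantees convergence exactly when $\beta\le2/(n+1)$. The question is analogous to Temlyakov's criterion for weak greedy algorithms [17].

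Second, we prove polynomial iteration bounds for the coordinate descent scheme of [4], with no change to the method (theorem 2.7). We keep its coordinate-wise Lipschitz assumption, but need neither strong convexity nor bounded dual iterates. Quadratic growth yields a linear rate. The reason is that a coordinate step produces a cut whose slope is parallel to an axis, so the cuts can be counted in $n$ one-dimensional problems. No such bound holds for gradient steps when any optimal dual solution may be selected (theorem 4.1).

Section 2 describes the scheme and states the convergence results. Section 3 applies them to (1), and section 4 compares coordinate and gradient steps. The longer proofs are in the appendices.

## 2 Problem, Models and Solution Scheme in a General Convex Setting

Let $\phi:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable, and let $\mathcal P\subset\mathbb R^n$ be a nonempty polytope. We study

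$$\min\ \phi(z)\quad\text{subject to}\quad z\in\mathcal P, \tag{2}$$

and denote its optimum by $\phi_{\rm opt}$. With the convex conjugate $\phi^\star$, the dual objective is

$$d=\phi^\star+\nu,\qquad \nu(u)=\max_{z\in\mathcal P}\,(-u^Tz).$$

Its minimum is $D=-\phi_{\rm opt}$. The coordinate unit vectors are denoted by $e_1,\dots,e_n$.

### 2.1 Polyhedral Models

We start from a fixed finite set of test points whose convex hull meets $\mathcal P$. Iteration $k=1,2,\dots$ adds a test point $z_k$. Let $\phi_k\ge\phi$ be the largest convex function, possibly taking the value $+\infty$, that agrees with $\phi$ at the test points available after $k$ iterations. Its conjugate $\phi_k^\star(u)$ is the maximum of $u^Tz-\phi(z)$ over these points. Put $d_k=\phi_k^\star+\nu$. By linear programming duality,

$$D_k:=\min_{\mathbb R^n} d_k=-\min_{\mathcal P}\phi_k,$$

and both minima are attained.

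Iteration $k$ begins by selecting any minimizer $\bar z_k$ of $\phi_{k-1}$ over $\mathcal P$ and any minimizer $u_k$ of $d_{k-1}$. The error

$$\Delta_k=\phi_{k-1}(\bar z_k)-\phi_{\rm opt}=D-D_{k-1}$$

is nonincreasing and is an upper bound on $\phi(\bar z_k)-\phi_{\rm opt}$.

**Observation 2.1** *We have $u_k^T(z-\bar z_k)\ge0$ for every $z\in\mathcal P$.*

*Proof.* The inequalities $\phi_{k-1}^\star(u_k)\ge u_k^T\bar z_k-\phi_{k-1}(\bar z_k)$ and $\nu(u_k)\ge-u_k^T\bar z_k$ add up to an equality. Hence the second is an equality. □

### 2.2 Solution Scheme

The point $z_k$ is found by approximately minimizing $f_k(z)=\phi(z)-u_k^Tz$, starting from $\bar z_k$. It defines the cut

$$\ell_k(u)=u^T(z_k-\bar z_k)-\phi(z_k)\le d_k(u).$$

The slope $g_k$ and the *depth* $h_k=\ell_k(u_k)-D_{k-1}$ of this cut are

$$g_k=z_k-\bar z_k,\qquad h_k=a_k+f_k(\bar z_k)-f_k(z_k), \tag{3}$$

where $a_k=\phi_{k-1}(\bar z_k)-\phi(\bar z_k)\ge0$.

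Our first results concern the following abstract form of the dual process.

**Definition 2.2** Let $d:\mathbb R^n\to\mathbb R$ be convex, let $\mathcal O\subset\mathbb R^n$ be nonempty, compact and convex, and let $\theta_k\in[0,1]$. A *$(\theta_k)$-run* consists of finite convex functions $d_0\le d_1\le\dots\le d$ on $\mathbb R^n$, minimizers $u_k$ of $d_{k-1}$ over $\mathcal O$, and affine functions $\ell_k\le d_k$, such that

$$\ell_k(u_k)\ge\theta_kd(u_k)+(1-\theta_k)d_{k-1}(u_k)\qquad\text{whenever }\theta_k>0. \tag{4}$$

We write $D_k=\min_{\mathcal O}d_k$ and $D=\min_{\mathcal O}d$. The run *converges* if $D_k\to D$.

This covers the setting of [4, theorem 2.7]. Slopes and depths are defined as above. For $j>k$ we have $\ell_k(u_j)\le d_{j-1}(u_j)=D_{j-1}$. Hence, both in the scheme and in an abstract run,

$$h_k+g_k^T(u_j-u_k)\le D_{j-1}-D_{k-1}\qquad(j>k). \tag{5}$$

### 2.3 Convergence with General Cuts

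Let $\mathcal O$ lie in a ball of radius $R>0$. Let $H$ be the maximum of $d-D_0$ on the concentric closed ball of radius $2R$.

**Theorem 2.3** *Let $n\ge2$, let $\theta_k\in[0,1]$, and put $S_k=\sum_{j\le k}\theta_j^{(n+1)/2}$.*

*(i) Whenever $S_k>0$, every $(\theta_k)$-run satisfies*

$$0\le D-D_k\le\min_{j\le k}d(u_j)-D_k\le 72\,H\,S_k^{-2/(n+1)}. \tag{6}$$

*(ii) If $(S_k)$ is bounded, there is a $(\theta_k)$-run with $D-D_k=\frac12$ for all $k$.*

*Consequently, all $(\theta_k)$-runs in $\mathbb R^n$ converge if and only if $\sum\theta_k^{(n+1)/2}=\infty$.*

**Theorem 2.4** *Let $n=1$, let $\theta_k\in[0,1]$, and put $S_k=\sum_{j\le k}\theta_j/\log_2(j+1)$. Then every $(\theta_k)$-run satisfies (6) whenever $S_k>0$. If $(\theta_k)$ is nonincreasing and $(S_k)$ is bounded, some $(\theta_k)$-run does not converge.*

Both theorems are proved in appendix A. They contain [4, theorem 2.7], because the iterations along the subsequence assumed there form a run with constant $\theta_k>0$.

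The run in theorem 2.3 (ii) arises from the scheme of section 2.2 on the following instance, with suitable choices of $u_k$ and $z_k$. Therefore the threshold stays the same when $\phi$ is required to be smooth and strongly convex.

**Example 2.5** Let $\phi(z)=\frac12\|z\|^2-e_1^Tz$, and let $\mathcal P$ be the segment from $0$ to $e_1$. The initial test points are $0$ and $\pm2\rho e_i$ $(i=1,\dots,n)$, where $\rho\ge2$. Writing $w=u+e_1$, we have

$$\phi^\star(u)=\tfrac12\|w\|^2,\qquad \nu(u)=\max\{0,1-e_1^Tw\},\qquad D=\tfrac12 .$$

A test point $z$ contributes the function $w^Tz-\frac12\|z\|^2$ to $\phi_k^\star$. Hence $d_k\ge0$, and $d_k(u)=0$ exactly when $w$ belongs to

$$W_k=\left\{w: e_1^Tw\ge1,\ \ w^Tz\le\tfrac12\|z\|^2\text{ for all test points } z \text{ of } \phi_k\right\}.$$

In particular, $W_0=\{w:e_1^Tw\ge1,\ \|w\|_\infty\le\rho\}$. If $W_{k-1}\ne\emptyset$, then $D_{k-1}=0$, and we may select $\bar z_k=0$ and $u_k=w_k-e_1$ for any $w_k\in W_{k-1}$.

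### 2.4 Convergence with Random Coordinate Steps

We return to problem (2), keeping the smoothness assumption of [4].

**Assumption 2.6** *There are constants $L_i>0$ such that $|\partial_i\phi(z+te_i)-\partial_i\phi(z)|\le L_i|t|$ for all $z\in\mathbb R^n$, $t\in\mathbb R$ and $i=1,\dots,n$.*

After $\bar z_k$ and $u_k$ have been selected, an axis $i_k$ is drawn uniformly and independently of the past. As in [4], the new test point is

$$z_k=\bar z_k-\frac{q_k}{L_{i_k}}e_{i_k},\qquad q_k=\partial_{i_k}f_k(\bar z_k). \tag{7}$$

Following Nesterov [14], we use the norm $\|z\|_L=(\sum_iL_i(e_i^Tz)^2)^{1/2}$. Let $R_{\mathcal P}$ be the diameter of $\mathcal P$ in this norm, and let $Z^\star$ be the set of optimal solutions of (2). *Quadratic growth* with parameter $\alpha>0$ means

$$\phi(z)-\phi_{\rm opt}\ge\frac\alpha2\min_{z^\star\in Z^\star}\|z-z^\star\|_L^2\qquad(z\in\mathcal P). \tag{8}$$

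Euclidean strong convexity on $\mathcal P$ with parameter $\alpha_0$ implies (8) with $\alpha=\alpha_0/\max_i L_i$.

**Theorem 2.7** *Let assumption 2.6 hold, and generate test points by (7). Then*

$$M=\max\Big\{\Delta_1,\ \sup_kq_k^2/L_{i_k}\Big\}$$

*is finite in every realization. There is an absolute constant $c$ such that, for each $k$, the following statements hold simultaneously for all $\varepsilon\in(0,M]$, with probability at least $1-\exp(-k/(8n))$.*

*(i) We have $\Delta_k\le\varepsilon$ provided that*

$$k\ge c\,n^2\ln(2n)\left(\frac{R_{\mathcal P}^2}{\varepsilon}+\log_2\frac{2M}\varepsilon\right).$$

*(ii) If (8) holds, we have $\Delta_k\le\varepsilon$ provided that*

$$k\ge c\,n^2\ln(2n)\left(1+\frac1\alpha\right)\log_2\frac{2M}\varepsilon .$$

The proof is in appendix B.

**Corollary 2.8** *Under the assumptions of theorem 2.7, $\Delta_k=O(1/k)$ almost surely. If (8) also holds, then almost surely, for all sufficiently large $k$,*

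$$\frac\alpha2\min_{z^\star\in Z^\star}\|\bar z_k-z^\star\|_L^2\le\Delta_k\le 2M\cdot2^{-k/(c\,n^2\ln(2n)(1+1/\alpha))}.$$

*Proof.* The failure probabilities in theorem 2.7 are summable. By the Borel–Cantelli lemma, its conclusions almost surely hold for all large $k$. If $M=0$, there is nothing to prove. Otherwise, in (i) take $\varepsilon$ to be a sufficiently large multiple of $1/k$. In (ii) take $\varepsilon$ to be the right-hand side above. The left-hand inequality follows from (8). □

**Remark 2.9** The number $M$ may be random, but a suitable initialization bounds it in advance. Suppose that the convex hull of the initial test points contains a ball of radius $r>0$ centered at a point of $\mathcal P$. Let $\phi_{\max}$ be the largest value of $\phi$ at these test points. Then

$$r\|u_k\|-\phi_{\max}\le d_0(u_k)\le D,$$

so $|q_k|\le\max_{\mathcal P}\|\nabla\phi\|+(\phi_{\max}-\phi_{\rm opt})/r$.

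## 3 Application to Probability Maximization

In [4], strong convexity is obtained by adding a quadratic term to $\varphi=-\log F$. The Lipschitz constants derived there hold on level sets, which leads to the use of tentative steps. We need neither device, because of the following fact.

**Proposition 3.1** *Let $F$ be the distribution function of a normal distribution with positive definite covariance matrix $C$. Then $0\prec\nabla^2\varphi(z)\preceq C^{-1}$ for all $z\in\mathbb R^n$.*

The non-strict inequalities are classical; see Brascamp and Lieb [2]. We claim no novelty for the proposition, and include a proof in appendix C because we use the strict inequality.

**Corollary 3.2** *In problem (1), let $\mathcal P=\{Tx:Ax\le b\}$ be nonempty and bounded. Apply the scheme with steps (7) to $\phi=-\log F$, using $L_i=(C^{-1})_{ii}$. Then both parts of theorem 2.7 hold, with some $\alpha>0$ depending on the instance. Almost surely, $\bar z_k$ converges to the unique optimal $z$, and $F(\bar z_k)$ converges to the optimum of (1), both at a linear rate.*

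*Proof.* The upper bound in proposition 3.1 gives assumption 2.6. The Hessian is continuous and positive definite, so $\varphi$ is strongly convex on the compact convex set $\mathcal P$. This gives uniqueness and (8). Apply corollary 2.8, and note that $F(\bar z_k)\ge\exp(-\Delta_k)\max_{\mathcal P}F$. □

## 4 Worst-Case Comparison with Gradient Descent

The experiments in [4] compare coordinate and gradient steps. We compare their worst cases. Exponential lower bounds for Kelley's method are classical; see Nemirovski's example in [13, section 3.3]. The following instance shows that coordinate steps avoid this behavior on a problem where gradient steps suffer from it.

**Theorem 4.1** *Consider example 2.5 with $n\ge2$ and $\rho=2$.*

*(i) Let $z_k=\bar z_k-\nabla f_k(\bar z_k)$, which is the exact minimizer of $f_k$. For a suitable selection of optimal model solutions, $\Delta_k=\frac12$ for all $k\le\exp((n-1)/18)$.*

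*(ii) Let $z_k$ be given by (7) with $L_i=1$, and let $0<\varepsilon\le\frac12$. For every selection rule and every $k\ge2c\,n^2\ln(2n)\log_2(32/\varepsilon)$, we have $\Delta_k\le\varepsilon$ with probability at least $1-\exp(-k/(8n))$.*

*Proof.* (i) Among the vectors in $\mathbb R^{n-1}$ with entries $\pm(n-1)^{-1/2}$, choose a maximal family $y_1,\dots,y_N$ with pairwise inner products at most $\frac13$. Every such vector has inner product above $\frac13$ with some member. By Hoeffding's inequality [10], the average of $n-1$ independent uniform signs exceeds $\frac13$ with probability at most $\exp(-(n-1)/18)$. Hence $N\ge\exp((n-1)/18)$.

Put $w_k=(1,\sqrt3\,y_k)\in W_0$. Selecting $\bar z_k=0$ and $u_k=w_k-e_1$ produces $z_k=w_k$. For $j<k$ we have $w_k^Tw_j\le2=\frac12\|w_j\|^2$. By induction, $w_k\in W_{k-1}$ for all $k\le N$. These selections are therefore admissible, and $\Delta_k=\frac12$.

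(ii) Here $\alpha=1$ and $\Delta_1=\frac12$. With $w_k=u_k+e_1$, we have $4\|w_k\|_\infty-8\le d_0(u_k)\le\frac12$. Since $\nabla f_k(\bar z_k)=\bar z_k-w_k$, it follows that $|q_k|\le4$ and $M\le16$. Apply theorem 2.7 (ii). □

## 5 Conclusions

For $n\ge2$, convergence of the inexact cutting-plane method is guaranteed exactly when $\sum\theta_k^{(n+1)/2}$ diverges. Coordinate steps have additional structure that information content does not capture, and this structure gives polynomial iteration bounds.

Our lower bounds use the freedom to select among several model minimizers. We have not determined whether a particular tie-breaking rule lowers the threshold, or whether the factor $n^2\ln(2n)$ is optimal. For $n=1$, necessity is proved only for nonincreasing sequences.

## A The Threshold for the Inexact Cutting-Plane Method

Put $p=(n+1)/2$. For $n\ge2$, let $\mu(\eta)$ be the normalized surface measure of the cap $\{v:\|v\|=1,\ e_1^Tv\ge1-\eta\}$. It is proportional to $\int_0^\eta(s(2-s))^{(n-3)/2}\,ds$, and $\mu(1)=\frac12$. On $[0,1]$, the expression $(2-s)^{(n-3)/2}$ varies by a factor of at most $2^{|n-3|/2}\le2^{n-1}$. Therefore

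$$2^{-n}\eta^{p-1}\le\mu(\eta)\le2^n\eta^{p-1}\qquad(0\le\eta\le1). \tag{9}$$

Caps of angular radius about $\sqrt\eta$ are familiar from the approximation of convex bodies by Dudley [6] and Bronshtein and Ivanov [3]. Here they reduce (5) to one dimension.

**Lemma A.1** *Let $u_1,\dots,u_m$ lie in a ball of radius $R>0$ in $\mathbb R^n$. Let $t_1\le\dots\le t_m$, and put $\tau=t_m-t_1$. Suppose that $H>0$, $\tau\le H$, $0\le h_k\le H$, $R\|g_k\|\le H$, and*

$$h_k+g_k^T(u_j-u_k)\le t_j-t_k\qquad(k<j). \tag{10}$$

*Then*

$$\sum_kh_k^p\le9\cdot8^nH^p\quad\text{if } n\ge2,\qquad\quad \sum_kh_k\le29H+(4\lceil\log_2m\rceil+2)\tau\quad\text{if } n=1.$$

*Proof.* By translation and scaling, assume that $R=H=1$ and that the ball is centered at $0$. Write $s_k=\|g_k\|\le1$.

Call $k$ *flat* if $h_k\ge4s_k$. For a flat $k<m$, (10) gives $t_{k+1}-t_k\ge h_k-2s_k\ge h_k/2$. Thus

$$\sum_{k\text{ flat}}h_k^p\le\sum_{k\text{ flat}}h_k\le2\tau+1\le3. \tag{11}$$

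Divide the other indices into classes $I_\sigma$, where $\sigma=1,\frac12,\frac14,\dots$, according to $\sigma/2<s_k\le\sigma$. Note that $h_k<4\sigma$ on $I_\sigma$.

*The case $n\ge2$.* For $k\in I_\sigma$, let $\eta_k=h_k/(4\sigma)$ and define the sector

$$V_k=\{u_k+rv:\ 0\le r\le1,\ \|v\|=1,\ g_k^Tv\ge(1-\eta_k)s_k\}.$$

It lies in the ball of radius $2$. By (9), it occupies at least the fraction $4^{-n}\eta_k^{p-1}$ of the volume of that ball.

Fix a point $x$, and list in increasing order the indices $k\in I_\sigma$ with $x\in V_k$. For these, put $r_k=\|x-u_k\|\in[0,1]$. If $k<j$ are consecutive in the list, then

$$g_k^T(u_j-u_k)=g_k^T(x-u_k)-g_k^T(x-u_j)\ge s_k(r_k-r_j)-h_k/4 .$$

Substituting in (10) and dividing by $s_k$, we get

$$\frac{3h_k}{4\sigma}\le\frac{2(t_j-t_k)}\sigma+r_j-r_k .$$

The right-hand sides telescope. The depths in the list, except the last, thus sum to at most $\frac43(2+\sigma)\le4$. The last is at most $1$. Hence

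$$\sum_{k\in I_\sigma}h_k\mathbf 1_{V_k}(x)\le5\qquad\text{for every }x.$$

Averaging over the ball of radius $2$ yields

$$\sum_{k\in I_\sigma}h_k^p\le5\cdot4^n(4\sigma)^{p-1}=\tfrac52\,8^n\sigma^{p-1}.$$

Since $p-1\ge\frac12$, we have $\sum_\sigma\sigma^{p-1}\le2+\sqrt2$. Together with (11), the total is at most $\frac52(2+\sqrt2)8^n+3\le9\cdot8^n$.

*The case $n=1$.* Split each $I_\sigma$ according to the sign of $g_k$. For consecutive indices $k<j$ in one part, (10) gives

$$\frac{h_k}\sigma\le\frac{2(t_j-t_k)}\sigma-\operatorname{sign}(g_k)(u_j-u_k).$$

Telescoping and adding the last depth, we see that the depths in this part sum to at most $2\tau+6\sigma$. The first $\lceil\log_2m\rceil$ classes therefore contribute at most $4\tau\lceil\log_2m\rceil+24$. In the other classes $h_k<4/m$, so they contribute at most $4$. Adding the bound $2\tau+1$ from (11) completes the proof. □

**Proof of (6) in theorems 2.3 and 2.4** Put $G=\min_{j\le k}d(u_j)-D_k$. Clearly $0\le D-D_k\le G\le H$, so we may assume $H>0$.

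Retain only the indices $j\le k$ with $\theta_j>0$. By (4), $h_j\ge\theta_jG\ge0$. Maximizing $\ell_j\le d$ over the ball of radius $R$ about $u_j$ gives

$$D_{j-1}+h_j+R\|g_j\|\le D_0+H.$$

By (5), lemma A.1 applies with $t_j=D_{j-1}$ to any subset of the retained indices.

If $n\ge2$, then $G^pS_k\le9\cdot8^nH^p$. This proves (6), because $(9\cdot8^n)^{1/p}=64(9/8)^{1/p}\le72$.

If $n=1$, apply the lemma to each nonempty block $\{j:2^r\le\log_2(j+1)<2^{r+1}\}$ of retained indices, where $r=0,1,\dots$. Let $\tau_r$ be the increase of $t_j$ within the block, so that $\sum\tau_r\le H$. Then

$$GS_k\le\sum_j\frac{h_j}{\log_2(j+1)}\le\sum_r\big(29H\,2^{-r}+10\tau_r\big)\le68H.\qquad\square$$

**Proof of theorem 2.3 (ii)** Let $S=\sum\theta_k^p<\infty$. Use example 2.5 with $\rho=3\exp(4^nS)$ and $\mathcal O=W_0-e_1$. This set contains $0$, which minimizes $d$. Define $\eta_k\in[0,\frac12]$ by $4\eta_k(1-\eta_k)=\theta_k$, so that $\eta_k\le\theta_k/2$.

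As long as $W_{k-1}$ is nonempty, select $w_k\in W_{k-1}$ with maximal norm $r_k$, and set $z_k=2(1-\eta_k)w_k$. Then $D_{k-1}=0$ and

$$\ell_k(u_k)=w_k^Tz_k-\tfrac12\|z_k\|^2=2\eta_k(1-\eta_k)r_k^2=\theta_kd(u_k),$$

so (4) holds. With $v_k=w_k/r_k$, we have

$$W_k=\{w\in W_{k-1}:\ w^Tv_k\le(1-\eta_k)r_k\}.$$

Suppose that $W_m$ is the first empty set in this sequence. Consider $r\in[2,\rho]$ and a unit vector $v$ with $e_1^Tv\ge\frac12$. Since $rv\in W_0$, there is a $k\le m$ with $rv\in W_{k-1}\setminus W_k$. Then $r\le r_k$ and $r\,v^Tv_k>(1-\eta_k)r_k$, which imply

$$(1-\eta_k)r_k<r\le r_k\qquad\text{and}\qquad v^Tv_k>1-\eta_k .$$

Measure these sets of pairs $(r,v)$ by the product of $dr/r$ and normalized surface measure. We obtain

$$\mu(\tfrac12)\ln\frac\rho2\le\sum_{k\le m}\mu(\eta_k)\ln\frac1{1-\eta_k}\le2^{n+1}\sum_{k\le m}\eta_k^p\le2^{n+1-p}S,$$

using (9) and $-\ln(1-\eta)\le2\eta$ on $[0,\frac12]$. As $\mu(\frac12)\ge2^{1-p-n}$, this gives $\ln(\rho/2)\le4^nS$, contrary to the choice of $\rho$.

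Thus every $W_k$ is nonempty. Hence $D_k=0$ for all $k$, whereas $D=\frac12$. □

**Proof of the last assertion of theorem 2.4** By monotonicity, $k\theta_k/\log_2(k+1)\le S_k$. Hence we can choose an integer $K\ge2$ such that $\theta_k\le k^{-1/2}$ for $k>K$, and

$$2\theta_{K+1}+8\sum_{k>K}\frac{\theta_k}{\log_2(k+1)}\le\frac12 .$$

Divide the indices above $K$ into consecutive rounds. A round starting at $a$ consists of $a,\dots,a+m$, where $m=\lfloor\frac12\log_2a\rfloor$. Each index $k$ in it satisfies $k+1\le a^2$, so $m+1\ge\frac14\log_2(k+1)$. Therefore

$$\theta_{a+m+1}\le\frac1{m+1}\sum_{k=a}^{a+m}\theta_k\le4\sum_{k=a}^{a+m}\frac{\theta_k}{\log_2(k+1)} .$$

Summing over the starting indices $a$ of all rounds gives

$$\sum_a2\theta_a\le\tfrac12. \tag{12}$$

Let $d(u)=\max\{1,e^{-u}\}$ and $\mathcal O=[-K,1]$, so that $D=1$. Put $d_0=0$ and $d_k=\max\{d_{k-1},\ell_k\}$.

For $k\le K$, take $u_k=k-1-K$ and the exact cut $\ell_k(u)=e^{-u_k}(1+u_k-u)$. This cut is nonpositive for $u\ge u_k+1$. Hence the selected points minimize their models, and $d_K=0$ on $[0,1]$.

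Suppose that, before the round starting at $a$, the model equals its minimum $t$ throughout $[0,1]$. Here $t$ is the sum of the terms of (12) from earlier rounds. Put $h=\theta_a$ and

$$u_{a+j}=(2^j-1)h\quad(0\le j\le m),$$

$$\ell_{a+j}(u)=t+h-2^{-j}(u-u_{a+j})\quad(0\le j<m),\qquad \ell_{a+m}(u)=t+2h .$$

The points lie in $[0,1]$ because $2^mh\le1$. For $j<m$, the cut $\ell_{a+j}$ is at most $t$ from $u_{a+j+1}$ onward. Thus each selected point minimizes its model.

Every cut has depth at least $h\ge\theta_{a+j}(1-t)$, so (4) holds. Every cut also has slope in $[-1,0]$ and value at most $t+2h\le\frac12$ at $0$. It therefore lies below $d$.

After the round, the model equals its minimum $t+2h$ throughout $[0,1]$. The construction continues, and (12) gives $D_k\le\frac12$ for all $k$. □

## B Complexity of the Random Coordinate Descent Scheme

**Proof of theorem 2.7** Multiply the $i$th primal coordinate by $\sqrt{L_i}$, and divide the $i$th dual coordinate by the same number. This preserves the scheme and the quantities in the theorem, so we may assume $L_i=1$.

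We use the standard coordinate descent estimate [14]. If $\psi$ differs from $\phi$ by an affine function, integrating assumption 2.6 gives

$$\psi\big(z-\partial_i\psi(z)e_i\big)\le\psi(z)-\tfrac12\big(\partial_i\psi(z)\big)^2. \tag{13}$$

*Step 1: an inequality on each axis.* Fix $z^\star\in Z^\star$, and put $u^\star=\nabla\phi(z^\star)$ and $b_k=e_{i_k}^T(u^\star-u_k)$. The function

$$\psi(z)=\phi(z)-\phi_{\rm opt}-u^{\star T}(z-z^\star)$$

is nonnegative. Optimality of $z^\star$ gives $\psi(\bar z_k)\le\Delta_k$. Since $\partial_{i_k}\psi(\bar z_k)=q_k-b_k$, (13) implies

$$|q_k-b_k|\le\sqrt{2\Delta_k}. \tag{14}$$

By (3), (7) and (13), we have $g_k=-q_ke_{i_k}$ and $h_k\ge a_k+q_k^2/2$. Thus (5) yields

$$a_k+\tfrac12q_k^2\le\Delta_k-\Delta_j+q_k(b_k-b_j)\qquad(j>k,\ i_j=i_k). \tag{15}$$

Both inequalities are unchanged when the signs of all $q_k$ and $b_k$ are reversed. When counting iterations of a fixed axis and sign, we may therefore assume $q_k>0$.

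*Step 2: long steps.* Call iteration $k$ *long* if $q_k^2>144\Delta_k$, and *short* otherwise. Let $k$ be long with $q_k>0$, and let $j>k$ use the same axis. By (14) and (15),

$$q_j\le\frac{q_k}2+\frac{\Delta_k}{q_k}+2\sqrt{2\Delta_k}\le\Big(\frac12+\frac1{144}+\frac{\sqrt2}6\Big)q_k\le\frac34q_k .$$

So long steps of a fixed axis and sign decrease geometrically. Short steps satisfy $q_k^2\le144\Delta_1$. This proves $M<\infty$.

For $0<\varepsilon\le M$, put $J=\log_2(2M/\varepsilon)\geq 1$. A long iteration with $\Delta_k>\varepsilon$ satisfies $\varepsilon<q_k^2\le M$. Since $(3/4)^4<\frac12$, there are at most $2J$ such iterations for each axis and sign, and at most $4nJ$ in total.

*Step 3: short steps.* For $\delta=\Delta_1,\Delta_1/2,\Delta_1/4,\dots$, let *phase $\delta$* consist of the iterations with $\delta/2<\Delta_k\le\delta$. Let $N_\delta(\sigma)$ count the short iterations of this phase with $|q_k|\ge\sigma$. We claim that

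$$N_\delta(\sigma)\le66\,n\delta/\sigma^2\qquad(0<\sigma\le\sqrt\delta). \tag{16}$$

Suppose that $m\ge1$ of these iterations use a given axis and have $q_k>0$. By (14), their values $b_k$ lie in an interval of length $15\sqrt\delta$. Apply (15) to consecutive ones, divide by $q_k\ge\sigma$, and sum. We obtain

$$(m-1)\frac\sigma2\le\frac\delta\sigma+15\sqrt\delta\le\frac{16\delta}\sigma .$$

Thus $m\le33\delta/\sigma^2$, which proves (16).

Next, consider the short iterations of phase $\delta$ with $a_k\ge\Delta_k/2$. By (16), at most $66\cdot24^2n$ of them have $|q_k|\ge\sqrt\delta/24$. The others have $|b_k|\le\frac32\sqrt\delta$ by (14). If $k<j$ are two of the latter with the same axis, then (15) gives

$$\Delta_k-\Delta_j>\frac\delta4-\frac\delta8=\frac\delta8 .$$

There are at most four such iterations per axis. So a phase contains at most $c_0n$ short iterations with $a_k\ge\Delta_k/2$, where $c_0=66\cdot24^2+4$.

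*Step 4: a lower bound on the gradient.* Let $k$ belong to phase $\delta$, with $a_k<\Delta_k/2$. Put $\gamma_k=\nabla f_k(\bar z_k)$ and

$$\beta_k=\phi(\bar z_k)-\phi_{\rm opt}=\Delta_k-a_k>\delta/4.$$

Let $z^\circ$ be the point of $Z^\star$ nearest to $\bar z_k$. Convexity and observation 2.1 give

$$\beta_k\le\nabla\phi(\bar z_k)^T(\bar z_k-z^\circ)\le\gamma_k^T(\bar z_k-z^\circ)\le\|\gamma_k\|\,\|\bar z_k-z^\circ\|.$$

Hence $\|\gamma_k\|^2\ge\delta^2/(16R_{\mathcal P}^2)$. Under (8), we also get $\|\gamma_k\|^2\ge\alpha\beta_k/2\ge\alpha\delta/8$. Consequently,

$$\|\gamma_k\|^2\ge\lambda_\delta\,\delta,\qquad\text{where}\qquad\frac1{\lambda_\delta}=1+\min\Big\{\frac{16R_{\mathcal P}^2}\delta,\ \frac8\alpha\Big\}. \tag{17}$$

The second entry of the minimum is omitted when (8) is not assumed.

*Step 5: scores.* Let $\chi(s)=\min\{1,s\}$ for $s\ge1/(2n)$, and $\chi(s)=0$ otherwise. Set $Y_k=1$ if $k$ is long or $a_k\ge\Delta_k/2$. This includes the case $\Delta_k=0$. Otherwise set

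$$Y_k=\chi\big(q_k^2/(\lambda_\delta\delta)\big),$$

where $\delta$ is the phase of $k$.

If nonnegative numbers $s_1,\dots,s_n$ sum to at least $1$, then $\sum_i\chi(s_i)\ge\frac12$. Indeed, either some $s_i\ge1$, or $\chi$ only discards terms whose total is at most $\frac12$. In view of (17),

$$\mathrm E\,[\,Y_k\mid\text{the history before }i_k\text{ is drawn}\,]\ge\frac1{2n}. \tag{18}$$

On the other hand, the total score is bounded in every realization. By (16), the short iterations of phase $\delta$ with $a_k<\Delta_k/2$ have total score at most

$$\int_0^1N_\delta\Big(\sqrt{\lambda_\delta\delta\max\{s,1/(2n)\}}\Big)\,ds\le\frac{66n}{\lambda_\delta}\big(1+\ln(2n)\big).$$

There are at most $J$ phases with $\delta>\varepsilon$, and $\sum_{\delta>\varepsilon}1/\delta\le2/\varepsilon$. Adding the counts from steps 2 and 3, we obtain, for every $\varepsilon\in(0,M]$,

$$\sum_{k:\,\Delta_k>\varepsilon}Y_k\le(4+c_0)nJ+66n\big(1+\ln(2n)\big)\Big(J+\min\Big\{\frac{32R_{\mathcal P}^2}\varepsilon,\ \frac{8J}\alpha\Big\}\Big). \tag{19}$$

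*Step 6: conclusion.* For $y\in[0,1]$, we have $e^{-y}\le1-y/2$. Successive conditioning in (18) therefore gives

$$\mathrm E\exp\Big(-\sum_{j\le k}Y_j\Big)\le\exp\big(-k/(4n)\big).$$

By Markov's inequality, the event $\sum_{j\le k}Y_j>k/(8n)$ has probability at least $1-\exp(-k/(8n))$. This event does not depend on $\varepsilon$.

Suppose that it occurs and that $\Delta_k>\varepsilon$. Then $\Delta_j>\varepsilon$ for all $j\le k$, so $k/(8n)$ is smaller than the right-hand side of (19). For a sufficiently large absolute constant $c$, this contradicts the lower bound on $k$ in (i) or (ii). □

## C The Hessian of the Probabilistic Function

**Proof of proposition 3.1** We may assume that $\zeta$ has mean zero. Substituting $y=z-\zeta$ in the integral defining $F$ gives

$$\varphi(z)=\text{const}+\tfrac12z^TC^{-1}z-\log\int_{y\ge0}\exp\big(z^TC^{-1}y-\tfrac12y^TC^{-1}y\big)\,dy .$$

Gaussian decay permits differentiation under the integral sign, and

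$$\nabla^2\varphi(z)=C^{-1}(C-V)C^{-1}.$$

Here $V$ is the covariance matrix of $X\sim N(z,C)$ conditioned on $X\ge0$. The upper bound follows from $V\succeq0$. It remains to prove that $a^TVa<1$ whenever $a^TCa=1$.

The variable $\xi=a^T(X-z)$ is standard normal and independent of $X'=X-\xi Ca$. Its density $\pi$, conditional on $X\ge0$, is proportional to $e^{-t^2/2}\omega(t)$, where

$$\omega(t)=\mathrm P(X'+tCa\ge0).$$

Marginals of logconcave functions are logconcave (Prékopa [15]), so $\omega$ is logconcave. It is bounded, and it tends to zero at one end of the real line because $Ca\ne0$.

We finish with the sign-change comparison of Karlin and Novikoff [11]. Let $m$ be the mean of $\pi$, and let $\pi_0$ be the density of $N(m,1)$. The ratio $\pi/\pi_0$ is a positive multiple of $e^{-mt}\omega(t)$, so it is logconcave. The stated properties of $\omega$ exclude $\pi=\pi_0$ almost everywhere. Thus $\{\pi>\pi_0\}$ is an interval of positive length and is not the whole line.

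This interval cannot be a half-line with endpoint $t_1$. Otherwise $\int(t-t_1)(\pi-\pi_0)\,dt$ would be nonzero, although the means agree. It therefore has finite endpoints $t_1<t_2$, and

$$a^TVa-1=\int(t-t_1)(t-t_2)\big(\pi(t)-\pi_0(t)\big)\,dt<0.\qquad\square$$
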